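# Synthetic Controls for Every Unit: Grouped Factor Models and the Price of the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic controls are usually motivated by a linear factor model, and placebo exercises then fit them to every unit in the panel. We ask which factor models make the risk minimizer of *every* unit a synthetic control. With $d$ strong factors and a time effect, we show that the units must form $d+1$ groups. The within-group sum of squares of the loadings, totaled over the whole panel, is at most $(1+o(1))d$ noise variances, whatever the number of units. The constant is sharp. We also give a geometric criterion on the loadings that is always sufficient, exactly necessary for one factor, and asymptotically necessary for any fixed number of pervasive factors. We then measure what the simplex constraint costs in other models, through a dimension-free lower bound and an exact limit for randomly drawn loadings. For every atomless loading distribution with finite, nonsingular covariance, the average efficiency of the best synthetic control for the predictive part of the outcome tends to zero.

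## 1. Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated outcome of one unit by a convex combination of the others. Although a single unit is treated, the method is rarely applied to that unit alone. Placebo tests refit it with each donor in the treated role, and design-based analyses average its error over the identity of the treated unit (Bottmer et al., 2024). It therefore matters whether the simplex constraint suits the whole panel.

Earlier work has examined the constraint from several directions. First, Ferman and Pinto (2021) and Ferman (2021) study whether the weights recover the loading of the treated unit. Second, Doudchenko and Imbens (2016) and Ben-Michael, Feller and Rothstein (2021) allow negative weights. That strong factors can call for negative weights is also familiar from portfolio choice (Green and Hollifield, 1992). Third, Liao et al. (2025) obtain oracle results by *assuming* that the donors form latent groups, in the spirit of Bonhomme and Manresa (2015). Finally, and closest to this paper, Martinez and Vives-i-Bastida (2022), henceforth MV, ask when the unconstrained risk minimizer already lies in the simplex. Their Theorem 3 answers this for one factor and one treated unit. Their simulations use a grouped factor model.

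These analyses give the treated unit a special position. We ask instead: *in which factor models is the risk minimizer of every unit a synthetic control?*

Our first contribution is to show that, with strong factors, the grouped design in MV's simulations is essentially the only possibility. Group structure is thus a consequence of the simplex being optimal. We find the sharp amount of within-group heterogeneity that is allowed, and we describe where the exceptional units can lie.

Our second contribution is to quantify the loss in other models. A small loss already forces approximate groups, with a constant that does not depend on the number of units or factors. For random loadings we compute the limiting loss and determine exactly when it is finite.

Several ingredients are classical. Nonnegative regression coefficients correspond to M-matrices (Karlin and Rinott, 1983), and graph Laplacians correspond to nonobtuse simplices (Fiedler, 2011). Nonnegative idempotent matrices have a block form (Flor, 1969), which gives the noiseless case of our grouping result. Approximate clusters also appear in spectral partitioning (Lee et al., 2014; Peng et al., 2017) and in the simplex geometry of nearly uncoupled Markov chains (Deuflhard and Weber, 2005). To our knowledge, those results give neither the sharp bound at the scale of the noise nor the characterization and risk bounds below.

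Section 2 presents the model and the characterization. Section 3 studies the cost of the constraint, and Section 4 gives examples. Proofs are in the appendix.

## 2. The Synthetic Control Property

### 2.1 Linear factor model

There are $N\ge2$ units with untreated outcomes
$$Y_{it}(0)=\delta_t+\lambda_i'F_t+\epsilon_{it},\qquad \lambda_i\in\mathbb R^d,$$
where $\delta_t$ is an arbitrary deterministic time effect. We assume:

**(A1)** *Factors.* $\mathbb E[F_tF_t']=I_d$.

**(A2)** *Idiosyncratic shocks.* The $\epsilon_{it}$ have mean zero and variances $\sigma_i^2\in(0,\infty)$. They are uncorrelated across units and with $F_t$.

Write $m_i=1/\sigma_i^2$ and
$$M=\sum_i m_i,\qquad \bar\lambda=\frac1M\sum_i m_i\lambda_i,\qquad S=\sum_i m_i(\lambda_i-\bar\lambda)(\lambda_i-\bar\lambda)'.$$
Only weights that sum to one remove $\delta_t$, so we consider only those. They also remove any factor on which all units load equally, so we may take $S$ to be nonsingular. Its eigenvalues $s_1,\dots,s_d$ are the *factor strengths*. Set
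$$\eta_k=\frac1{1+s_k},\qquad \eta=\sum_k\eta_k.$$

The time effect is needed for the question to have content. With unrestricted weights and no time effect, the minimizer for unit $i$ has entries $-\Xi_{ij}/\Xi_{ii}$, where $\Xi$ is the inverse second moment matrix of the outcomes. These cannot sum to one for every $i$, because $\Xi\mathbf 1\neq0$.

We measure the distance to a model with $k$ groups in two ways:
$$W_k=\min_{\gamma_1,\dots,\gamma_k}\sum_i m_i\min_a|\lambda_i-\gamma_a|^2,\qquad
U_k=\min_{\gamma_1,\dots,\gamma_k}\sum_i m_i\min_a|S^{-1/2}(\lambda_i-\gamma_a)|^2 .$$
The first is a total over units, measured in noise variances, and is typically of order $N$. The second lies in $[0,d]$, and $U_k/d$ is the share of standardized loading variance that $k$ groups leave unexplained.

### 2.2 Risk minimizers for all units

For weights $w$ with $w_i=0$ and $\sum_jw_j=1$, the risk for unit $i$ is
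$$R_i(w)=\mathbb E\Big(Y_{it}(0)-\sum_jw_jY_{jt}(0)\Big)^2=\sigma_i^2+\Big|\lambda_i-\sum_jw_j\lambda_j\Big|^2+\sum_j\sigma_j^2w_j^2 .$$
Thus $R_i(w)-\sigma_i^2$ is the mean squared error for the predictive part $\delta_t+\lambda_i'F_t$, the analogue of the target in MV. Let $\tilde w_i$ be the minimizer and $R_i^*$ its risk. Let $R_i^\Delta$ be the minimum risk over nonnegative weights.

We say that the model has the **synthetic control property** if $\tilde w_i\geq0$ for every $i$. Define
$$K_{ij}=\frac1M+(\lambda_i-\bar\lambda)'(I+S)^{-1}(\lambda_j-\bar\lambda),\qquad h_i=m_iK_{ii}.$$

**Theorem 1 (Risk minimizers).** *Under A1–A2, $0<h_i<1$ and*
$$\tilde w_{ij}=\frac{m_jK_{ij}}{1-h_i}\quad(j\ne i),\qquad R_i^*=\frac{\sigma_i^2}{1-h_i}.$$
*Hence the synthetic control property holds if and only if $K_{ij}\ge0$ for all $i,j$.*

Theorem 1 is the standard leave-one-out formula for ridge regression. Our task is to understand what these $N^2$ inequalities say about the loadings.

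### 2.3 Characterization

Take a simplex in $\mathbb R^d$ with affinely independent vertices $\gamma_0,\dots,\gamma_d$. Its barycentric coordinates $b_0,\dots,b_d$ are the affine functions with $b_a(\gamma_c)=1\{a=c\}$. For $a\neq c$, let $\kappa_{ac}=-\nabla b_a'\nabla b_c$. These numbers are all nonnegative exactly when no dihedral angle is obtuse. Consider two conditions:

**(C1)** $b_a(\lambda_i)\ge0$ for all $a$ and $i$.

**(C2)** $\sum_i m_i\,b_a(\lambda_i)b_c(\lambda_i)\le\kappa_{ac}$ for all $a\ne c$.

**Theorem 2 (Simplex criterion).** *Under A1–A2:*

1. *If some simplex satisfies C1–C2, then the synthetic control property holds and $W_{d+1}\le d$.*
2. *For $d=1$ the criterion is also necessary. The property holds if and only if*
$$\sum_i\frac{(\lambda_{\max}-\lambda_i)(\lambda_i-\lambda_{\min})}{\sigma_i^2}\le1 .$$

Condition C2 gives each pair of vertices a budget. Units at a vertex spend nothing, so there can be any number of them. Units between vertices draw on a budget that does not grow with $N$. The next result derives the same bound on heterogeneity from the property alone, without assuming any simplex.

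**Theorem 3 (Rigidity).** *Under A1–A2, suppose the synthetic control property holds and $s_{\min}\ge100d$. Then*
$$W_{d+1}\le\frac{d}{1-2\sqrt{d/s_{\min}}}.$$
*The leading constant is sharp. For all $d,n\geq1$ there is a model with the property, with $s_{\min}=n(d+1)$ and $W_{d+1}=dn/(n+1)$.*

Theorem 3 holds in finite panels. It places no restriction on the group sizes, the noise variances or the ratio $s_{\max}/s_{\min}$. Replacing each loading by its group mean changes the standardized cross section by about $d$ at most in expected squared norm. The idiosyncratic shocks contribute $N$ on the same scale.

With pervasive factors the full criterion is necessary, up to a vanishing error.

**Theorem 4 (Necessity of the criterion).** *Fix $d$ and $C$. Consider models satisfying A1–A2 with $N\to\infty$, $|\lambda_i|\le C$, $C^{-1}\le\sigma_i^2\le C$ and $s_{\min}\ge N/C$. If they have the synthetic control property, then there are simplices such that*
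$$\sum_{i,a}b_a(\lambda_i)_-=O(N^{-1/3}),\qquad \sum_im_i\,b_a(\lambda_i)b_c(\lambda_i)\le\kappa_{ac}+O(N^{-1/3})\quad(a\ne c),$$
*where $x_-=\max(-x,0)$. Moreover, $\sum_i\min_a|\lambda_i-\gamma_a|=O(1)$.*

The group centers therefore form an asymptotically nonobtuse simplex. Only a bounded number of units can stay a fixed distance away from its vertices.

## 3. The Price of the Simplex

### 3.1 Finite panels

The property could fail while the constraint remains almost harmless. To assess this, define the total excess risk
$$\mathcal E=\sum_i\frac{R_i^\Delta-R_i^*}{\sigma_i^2}.$$
The natural benchmark is $\sum_i(R_i^*-\sigma_i^2)/\sigma_i^2=\sum_ih_i/(1-h_i)$. Since $\sum_ih_i=d+1-\eta$, this is close to $d+1$ when the factors are strong and all $h_i$ are small.

**Theorem 5 (Stability).** *Under A1–A2, for all $N$, $d$ and factor strengths,*
$$U_{d+2}\le30(\mathcal E+\eta).$$

Suppose the factors are strong and $d+2$ groups leave a fixed share of the loading variance unexplained. Then $\mathcal E$ is at least a fixed multiple of $d$, which is the order of the whole benchmark.

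### 3.2 Large donor pools

For a distribution $\mu$ on $\mathbb R^d$ with finite second moments, let
$$\Psi(x)=\sup_f\frac{f(x)_+^2}{\int f_+^2\,d\mu},\qquad \Phi(\mu)=\int\Psi\,d\mu,$$
where $f$ ranges over affine functions with a positive denominator. In the terminology of Langberg and Schulman (2010), $\Phi$ is the total sensitivity of the class $\{f_+^2\}$.

**Theorem 6 (Limiting price).** *Assume A1–A2 conditionally on the loadings, with $\sigma_i=1$. Let $\lambda_1,\lambda_2,\dots$ be i.i.d. from $\mu$, which has a finite, nonsingular covariance matrix. Almost surely, as $N\to\infty$,*
$$\sum_i(R_i^*-1)\to d+1,\qquad \sum_i(R_i^\Delta-1)\to\Phi(\mu)\in[d+1,\infty].$$
*Furthermore:*

1. *$\Phi(\mu)=d+1$ if and only if $\mu$ is supported on $d+1$ points.*
2. *$\Phi(\mu)<\infty$ if and only if the convex hull of the support is a polytope and each of its vertices is an atom of $\mu$. In that case $\Phi(\mu)$ is at least the number of vertices.*

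Unconstrained weights pay one noise variance per factor and one for the time effect. Synthetic controls pay at least one per vertex of the hull. Their average efficiency for the predictive part tends to $(d+1)/\Phi(\mu)$, which is zero for every atomless $\mu$. This compares rates of convergence, so it does not conflict with consistency results such as those of Ferman (2021).

### 3.3 Bayesian and frequentist estimators

Suppose that $(F_t,\epsilon_t)$ is i.i.d. over time. Any simplex weights computed from pre-treatment data then have post-treatment risk at least $R_i^\Delta$, as one sees by conditioning on those data. The lower bounds above therefore apply to the standard synthetic control and to the posterior mean under any prior on the simplex, for any number $T_0$ of pre-treatment periods.

By contrast, least squares under the sum-to-one constraint alone converges to $\tilde w_i$ as $T_0\to\infty$ with $N$ fixed. If $K_{ij}<0$, its weights for units $i$ and $j$ leave the simplex with probability tending to one. Their law is then at total variation distance tending to one from every posterior on the simplex. A Bernstein–von Mises theorem linking these two laws for all placebo units thus requires the synthetic control property.

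## 4. Examples

**Grouped designs.** MV simulate groups that each follow their own factor. With $d+1$ groups the loadings are the vertices of a regular simplex, so C1–C2 hold and $\mathcal E=0$. Such designs cannot reveal a population cost of nonnegativity.

**Evenly spaced loadings.** Take one factor, a common noise variance $\sigma^2$, and loadings evenly spaced on an interval of length $\ell$. By Theorem 2, the property holds exactly when $\ell^2N(N-2)\le6(N-1)\sigma^2$. For $N=17$, the size of the German reunification panel, it fails once $\ell\geq0.62\,\sigma$.

**Binary characteristics.** Let $\mu$ be uniform on $\{0,1\}^d$. Since $\Psi(x)\le1/\mu\{x\}$, Theorem 6 gives $\Phi(\mu)=2^d$. Every loading is eventually shared by many donors, yet the limiting efficiency is only $(d+1)/2^d$.

## 5. Conclusion

With strong factors, the risk minimizer is a synthetic control for every unit only in models that are grouped up to the scale of the noise. The permitted departures from grouping are described asymptotically by a simplex and one budget per edge. For random loadings, the cost of the constraint is given by $\Phi(\mu)$.

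One question remains open. We have proved the exact bound $W_{d+1}\le d$ for one factor and under C1–C2, and its asymptotic form when $s_{\min}/d\to\infty$. We do not know whether the synthetic control property implies the exact bound for all factor strengths.

## Appendix

### A.1 Model derivations

Translate and rotate the loadings so that $\bar\lambda=0$ and $S=\mathrm{diag}(s_k)$. For functions on the units, let $\langle f,g\rangle=\sum_im_if_ig_i$, with norm $\|f\|$. A kernel $A$ acts by $(Af)_i=\sum_jm_jA_{ij}f_j$. We write
$$\iint A_{ij}=\sum_{i,j}m_im_jA_{ij},\qquad \langle A,B\rangle_F=\iint A_{ij}B_{ij},\qquad \|A\|_F^2=\langle A,A\rangle_F.$$

The functions $f_0=M^{-1/2}$ and $f_k(i)=\lambda_{ik}/\sqrt{s_k}$ are orthonormal. Put $v_i=(f_0(i),\dots,f_d(i))'$, so that $\sum_im_iv_iv_i'=I_{d+1}$. The kernel $P_{ij}=v_i'v_j$ is the orthogonal projection onto the span of $f_0,\dots,f_d$, and
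$$K_{ij}=P_{ij}-\sum_{k=1}^d\eta_kf_k(i)f_k(j).$$
In particular $0\preceq K\preceq P$ and $K\mathbf 1=\mathbf 1$. Hence, for any function $f$ and for each $k\geq1$,
$$\tfrac12\iint K_{ij}(f_i-f_j)^2=\|f\|^2-\langle f,Kf\rangle,\qquad \tfrac12\iint K_{ij}\big(f_k(i)-f_k(j)\big)^2=\eta_k. \tag{A.1}$$

Now equip the affine functions on $\mathbb R^d$ with the inner product $\sum_im_if(\lambda_i)g(\lambda_i)+\nabla f'\nabla g$. The basis $(1,x_1,\dots,x_d)$ has Gram matrix $\mathrm{diag}(M,I+S)$, so $K$ is the reproducing kernel. Changing to the barycentric basis $b=(b_0,\dots,b_d)'$ of any simplex gives
$$K_{ij}=b(\lambda_i)'\Big(\sum_lm_l\,b(\lambda_l)b(\lambda_l)'+\Gamma\Big)^{-1}b(\lambda_j),\qquad \Gamma_{ac}=\nabla b_a'\nabla b_c. \tag{A.2}$$

### A.2 Proof of Theorem 1

On vectors with zero sum, define the inner product
$$B(y,z)=\Big(\sum_jy_j\lambda_j\Big)'\Big(\sum_jz_j\lambda_j\Big)+\sum_j\frac{y_jz_j}{m_j}.$$
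Then $R_i(w)=B(e_i-w,e_i-w)$, where $e_i$ is a standard basis vector.

Let $y_j=1\{j=i\}-m_jK_{ij}$. This vector sums to zero, and $\sum_jy_j\lambda_j=(I+S)^{-1}\lambda_i$. Substitution gives $B(y,z)=z_i/m_i$ for every zero-sum $z$. So $y\ne0$, and $0<B(y,y)=(1-h_i)/m_i$. Also $h_i\geq m_i/M>0$.

The stated weights satisfy $e_i-\tilde w_i=y/(1-h_i)$. This vector is $B$-orthogonal to every zero-sum $z$ with $z_i=0$. Therefore every feasible $w$ satisfies
$$R_i(w)=\frac{\sigma_i^2}{1-h_i}+B(w-\tilde w_i,\,w-\tilde w_i), \tag{A.3}$$
which proves the theorem. ∎

### A.3 Proof of Theorem 2

**Statement 1.** Under C2, the matrix inverted in (A.2) is positive definite and has nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse. Indeed, for large $t$ it equals $tI-Z$, where $Z$ has nonnegative entries and eigenvalues in $[0,t)$, so the Neumann series applies. Together with C1, this gives $K_{ij}\ge0$.

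For $x$ in the simplex,
$$\min_a|x-\gamma_a|^2\le\sum_ab_a(x)|x-\gamma_a|^2=\sum_{a<c}b_a(x)b_c(x)|\gamma_a-\gamma_c|^2.$$
The rows of $\Gamma$ sum to zero, and differentiating $x=\sum_ab_a(x)\gamma_a$ gives $\sum_a\gamma_a\nabla b_a'=I_d$. Summing over units and using C2, we obtain
$$W_{d+1}\le\sum_{a<c}\kappa_{ac}|\gamma_a-\gamma_c|^2=\sum_{a,c}\Gamma_{ac}\,\gamma_a'\gamma_c=\operatorname{tr}I_d=d.$$
The last identity is the geometric form of the theorem of Foster (1949).

**Statement 2.** With $\bar\lambda=0$, the smallest entry of $K$ is $1/M+\lambda_{\max}\lambda_{\min}/(1+S)$. It is nonnegative exactly when $-M\lambda_{\max}\lambda_{\min}-S\le1$. The left side equals $\sum_im_i(\lambda_{\max}-\lambda_i)(\lambda_i-\lambda_{\min})$, as in Bhatia and Davis (2000). Dividing by $(\lambda_{\max}-\lambda_{\min})^2$ gives C2 for the interval $[\lambda_{\min},\lambda_{\max}]$, which also satisfies C1. ∎

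### A.4 Proof of Theorem 3

We begin with a lemma that will also give Theorem 5. The kernel $A$ in it need not be symmetric.

**Lemma A.1.** *Suppose $A_{ij}\ge0$ and $A\mathbf 1=\mathbf 1$, and set*
$$\Theta=\|A-P\|_F^2+\tfrac12\big(d+1-\langle A,P\rangle_F\big).$$
*There is a set $\mathcal S$ of $d+1$ units such that $g_i=\min_{l\in\mathcal S}|v_i-v_l|$ satisfies*
$$\sum_im_i\min(|v_i|,g_i)^2\le10\,\Theta.$$

*Proof.* Let $\omega_{ij}=\min(1,|v_i-v_j|^2/P_{ii})$. We first show that
$$\iint P_{ij}^2\,\omega_{ij}\le10\,\Theta. \tag{A.4}$$
Since $\iint A_{ij}P_{ii}=d+1$,
$$\Theta=\iint\Big[(A_{ij}-P_{ij})^2+\tfrac12A_{ij}(P_{ii}-P_{ij})\Big].$$
Minimize each term over $A_{ij}\ge0$, and then symmetrize in $i$ and $j$. This gives $\Theta\ge\iint J_{ij}$, where
$$J_{ij}=P_{ij}^2-\tfrac1{32}\Big[(5P_{ij}-P_{ii})_+^2+(5P_{ij}-P_{jj})_+^2\Big].$$
It suffices to show that $P_{ij}^2(\omega_{ij}+\omega_{ji})/2\le10J_{ij}$. If $P_{ij}\le0$, then $J_{ij}=P_{ij}^2$ and this is clear.

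If $P_{ij}>0$, put $\alpha=P_{ii}/P_{ij}$, $\beta=P_{jj}/P_{ij}$ and $z=\alpha+\beta-2=|v_i-v_j|^2/P_{ij}$. By Cauchy–Schwarz, $\alpha\beta\ge1$. Hence
$$\frac{\omega_{ij}+\omega_{ji}}2\le\min\Big(1,\frac{z(z+2)}{2\alpha\beta}\Big)\le\tfrac32\min(1,z).$$
We claim that $G=32J_{ij}/P_{ij}^2=32-(5-\alpha)_+^2-(5-\beta)_+^2$ is at least $5\min(1,z)$. There are three cases.

- If $\max(\alpha,\beta)\ge5$, then $G\ge7$.
- If $\alpha,\beta<5$ and $z>5$, then $\alpha,\beta>2$ and $G\ge14$.
- If $\alpha,\beta<5$ and $z\le5$, then $G=8z-(\alpha-1)^2-(\beta-1)^2$. From $\alpha\beta\ge1$ we get $(\alpha-1)^2\le\alpha z$ and $(\beta-1)^2\le\beta z$. So $G\ge z(6-z)\ge5\min(1,z)$.

Since $\frac32\cdot\frac{32}5<10$, (A.4) follows.

Now draw a set $\mathcal S$ of size $d+1$ with probability $\det(\sum_{l\in\mathcal S}m_lv_lv_l')$. This is volume sampling (Lyons, 2003; Deshpande et al., 2006). By the Cauchy–Binet formula these probabilities sum to one, and for any set $D$ of units and any unit $i$,
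$$\Pr(\mathcal S\subset D)=\det\Big(\sum_{j\in D}m_jv_jv_j'\Big)\le\sum_{j\in D}\frac{m_jP_{ij}^2}{P_{ii}}.$$
The inequality holds because the matrix has eigenvalues in $[0,1]$, so its determinant is at most its Rayleigh quotient at $v_i$.

Take $D=\{j:|v_i-v_j|^2>t\}$ and integrate over $0\le t\le P_{ii}$. We obtain $\mathbb E\min(|v_i|,g_i)^2\le\sum_jm_jP_{ij}^2\omega_{ij}$. Multiply by $m_i$, sum, and apply (A.4). Some realization of $\mathcal S$ does at least as well as the expectation. ∎

We now prove the theorem. Write $s=s_{\min}$ and $\varepsilon=d/s$, so that $\eta\le\varepsilon\le0.01$.

**Step 1: a rough grouping.** Apply the lemma with $A=K$. Then $\Theta=\sum_k\eta_k^2+\eta/2$, so $\tilde g_i=\min(|v_i|,g_i)$ satisfies $\|\tilde g\|^2\le5.1\eta$.

Let $\psi_i=g_i-\tilde g_i=(g_i-|v_i|)_+$. We have $|\psi_i-\psi_j|\le2|v_i-v_j|$ and $K_{ij}\ge0$. So (A.1) gives $\|\psi\|^2-\langle\psi,K\psi\rangle\le4\eta$. Since $|v_i|=\tilde g_i$ wherever $\psi_i>0$,
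$$\langle\psi,K\psi\rangle\le\Big|\sum_im_i\psi_iv_i\Big|^2\le\|\psi\|^2\|\tilde g\|^2\le0.051\,\|\psi\|^2.$$
Thus $\|\psi\|^2\le4.3\eta$, and
$$U_{d+1}\le\|g\|^2\le2\|\tilde g\|^2+2\|\psi\|^2\le18.8\,\eta<1/5. \tag{A.5}$$

**Step 2: a self-improving inequality.** For $\tau\in[s,s_{\max}]$, define points $x_i\in\mathbb R^d$ by
$$x_{ik}=\sqrt{\min(s_k,\tau)}\,f_k(i).$$
Let $W(\tau)$ be their smallest weighted within-cell sum of squares over partitions into at most $d+1$ cells. This is a minimum of finitely many continuous functions of $\tau$. Its endpoint values are $W(s)=sU_{d+1}$ and $W(s_{\max})=W_{d+1}$.

Fix $\tau$ and an optimal partition, and write $W=W(\tau)$. Let $r_i$ be $x_i$ minus its cell mean. By optimality, $|r_i|$ is the distance from $x_i$ to the nearest cell mean. Hence $|x_i-x_j|\ge\big||r_i|-|r_j|\big|$ for all pairs, while $x_i-x_j=r_i-r_j$ within a cell. By (A.1) and $K_{ij}\ge0$,
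$$d\ge\tfrac12\iint K_{ij}|x_i-x_j|^2\ge W-\iint_{\text{same cell}}K_{ij}\,r_i'r_j-\iint_{\text{different cells}}K_{ij}|r_i||r_j|. \tag{A.6}$$

Let $Q$ be the projection onto functions that are constant on cells. Put $u_k=\|(I-Q)f_k\|^2$ and $y=W/s$. Then $\sum_ku_k\le y$.

Let $\phi$ be one coordinate of $r$ on one cell, extended by zero. Then $Q\phi=0$, so
$$\langle\phi,K\phi\rangle\le\sum_{k=1}^d\langle(I-Q)f_k,\phi\rangle^2\le y\|\phi\|^2.$$
Summing over cells and coordinates bounds the same-cell term in (A.6) by $yW$.

The kernel of $Q$ vanishes across cells. By Cauchy–Schwarz, the last term in (A.6) is therefore at most $\|K-Q\|_F\,W$. Since $Q$ has rank at most $d+1$,
$$\|K-Q\|_F^2\le\sum_{k=1}^d\Big[(1-\eta_k)^2+1-2(1-\eta_k)(1-u_k)\Big]\le\varepsilon^2+2y.$$
Dividing (A.6) by $s$, we conclude that for every $\tau$,
$$y\,\varphi(y)\le\varepsilon,\qquad\text{where }\ \varphi(y)=1-y-\sqrt{2y+\varepsilon^2}. \tag{A.7}$$

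**Step 3: continuity.** By (A.5), $y<1/5$ at $\tau=s$. Since $\varphi(1/5)>1/6$, (A.7) rules out $y=1/5$. By continuity, $y<1/5$ at $\tau=s_{\max}$.

As $\varphi$ is decreasing, repeated use of (A.7) gives $y\le6\varepsilon$, then $y\le2\varepsilon$, then $y\le1.3\varepsilon$. Hence $\varphi(y)\ge1-2\sqrt\varepsilon$, and
$$W_{d+1}=sy\le \frac{d}{1-2\sqrt\varepsilon}.$$

**Sharpness.** Take a regular simplex centered at the origin, with $|\gamma_a|^2=d$ and $\gamma_a'\gamma_c=-1$. Place $n$ units at each vertex and one at the origin, all with $\sigma_i=1$. Then $S=n(d+1)I$ and $b_a(x)=(1+\gamma_a'x)/(d+1)$. Both sides of C2 equal $(d+1)^{-2}$, so the property holds by Theorem 2.

There are $d+2$ distinct loadings, so two of them must share a center. The cheapest choice joins the origin to a vertex, at cost $dn/(n+1)$. ∎

### A.5 Proof of Theorem 4

All implied constants depend only on $d$ and $C$.

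**Step 1: the simplex of group means.** By Theorem 3, $W_{d+1}\le2d$ for large $N$. Take an optimal partition, with cells $G_a$, masses $M_a=\sum_{i\in G_a}m_i$ and means $\bar\lambda_a$. Its between-cell scatter matrix is at least $(N/C-2d)I$. So, for large $N$, every affine $f$ satisfies
$$\sum_aM_af(\bar\lambda_a)^2\ge\frac N{2C}|\nabla f|^2.$$
There are therefore $d+1$ cells, and their means are affinely independent. Let $b$ be the corresponding barycentric coordinates.

Taking $f=b_a$ gives $N|\nabla b_a|^2/(2C)\le M_a\le CN$. Also $|\nabla b_a|\ge1/(2C)$, because the simplex has diameter at most $2C$. Hence $M_a\asymp N$ and $\Gamma=O(1)$.

For $i\in G_a$, put $z_i=b(\lambda_i)-e_a$. These vectors have weighted mean zero in each cell, and $\sum_i|z_i|^2=O(1)$. Let
$$D=\mathrm{diag}(M_a),\qquad \Omega=\sum_im_iz_iz_i'+\Gamma=O(1).$$
The matrix inverted in (A.2) is $D+\Omega$, so
$$K_{ij}=b(\lambda_i)'\big[D^{-1}-D^{-1}\Omega D^{-1}+O(N^{-3})\big]b(\lambda_j). \tag{A.8}$$

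**Step 2: consequences of nonnegativity.** Average $K_{ij}\ge0$ over $j\in G_c$ with weights $m_j$. By (A.8), $b_c(\lambda_i)\ge-O(1/N)$ for all $i$ and $c$.

So for $c\ne a$, the numbers $z_{ic}$ with $i\in G_a$ are at least $-O(1/N)$ and have weighted mean zero. Their absolute values thus sum to $O(1)$. The coordinates of each $z_i$ sum to zero, so
$$\sum_i|z_i|=O(1). \tag{A.9}$$

Call $i$ a *core* unit if $|z_i|\le N^{-2/3}$. By (A.9), only $O(N^{2/3})$ units are not core. For $a\neq c$, define
$$t_{ac}=-M_a\min\{z_{ic}:i\in G_a\text{ is core}\}.$$
This is $O(1)$, by the lower bound on $z_{ic}$ and by (A.9). For core units $i\in G_a$ and $j\in G_c$, (A.8) gives
$$0\le M_aM_cK_{ij}=M_az_{ic}+M_cz_{ja}-\Omega_{ac}+O(N^{-1/3}).$$
Choosing the minimizing $i$ and $j$, we get
$$\Omega_{ac}+t_{ac}+t_{ca}\le O(N^{-1/3}). \tag{A.10}$$

**Step 3: moving the vertices.** Define a matrix $L$ by $L_{ca}=t_{ac}/M_a$ for $c\ne a$, with the diagonal chosen so that each column sums to zero. Then $L=O(1/N)$. The functions $b^*=(I+L)b$ are the barycentric coordinates of a simplex with vertices $\gamma_a=\bar\lambda_a+O(1/N)$. Its budgets are $\kappa^*_{ac}=-\Gamma_{ac}+O(1/N)$. We check the three claims for this simplex.

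For a core unit $i\in G_a$, the coordinate $b_a^*(\lambda_i)$ is close to one. For $c\ne a$,
$$b_c^*(\lambda_i)=z_{ic}+t_{ac}/M_a+O(N^{-5/3})\ge-O(N^{-5/3}).$$
For the other $O(N^{2/3})$ units, all coordinates are at least $-O(1/N)$. The negative parts therefore sum to $O(N^{-1/3})$.

Next,
$$\sum_im_i\,b^*(\lambda_i)b^*(\lambda_i)'=D+\sum_im_iz_iz_i'+LD+DL'+O(1/N).$$
For $a\ne c$, the $(a,c)$ entry minus $\kappa_{ac}^*$ equals $\Omega_{ac}+t_{ac}+t_{ca}+O(1/N)$. So (A.10) gives the second claim. The third follows from (A.9) and $\gamma_a=\bar\lambda_a+O(1/N)$. ∎

### A.6 Proof of Theorem 5

Let $w_i^\Delta$ attain $R_i^\Delta$. Define $A_{ii}=K_{ii}$, and $m_jA_{ij}=(1-h_i)w_{ij}^\Delta$ for $j\ne i$. Then $A_{ij}\ge0$ and $A\mathbf 1=\mathbf 1$.

The kernel $X=A-K$ satisfies $m_jX_{ij}=(1-h_i)(w^\Delta_{ij}-\tilde w_{ij})$ and $Xf_0=0$. By (A.3),
$$\|X\|_F^2+\sum_ks_k\|Xf_k\|^2=\sum_im_i(1-h_i)^2(R_i^\Delta-R_i^*)\le\mathcal E.$$
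Put $\xi_k=-\langle f_k,Xf_k\rangle$. Then $\sum_k(1+s_k)\xi_k^2\le\mathcal E$, so $\sum_k|\xi_k|\le\sqrt{\mathcal E\eta}$. The quantity in Lemma A.1 is
$$\Theta=\|X\|_F^2+\sum_k\Big(2\eta_k\xi_k+\eta_k^2+\frac{\eta_k+\xi_k}2\Big)\le\mathcal E+\tfrac32\eta+\tfrac52\sqrt{\mathcal E\eta}\le3(\mathcal E+\eta).$$

Use as centers the $d+1$ loadings selected by the lemma, together with $\bar\lambda$. Since $|S^{-1/2}(\lambda_i-\lambda_l)|=|v_i-v_l|$ and $|S^{-1/2}(\lambda_i-\bar\lambda)|\le|v_i|$, we obtain $U_{d+2}\le10\,\Theta\le30(\mathcal E+\eta)$. ∎

### A.7 Proof of Theorem 6

We use a dual formula. The positive-part form of the weights in its proof is familiar from the balancing literature (Ben-Michael, Feller, Hirshberg and Zubizarreta, 2021).

**Lemma A.2.** *With all $\sigma_j=1$, and with $f$ ranging over affine functions such that $f(\lambda_i)>0$,*
$$R_i^\Delta-1=\max_f\frac{f(\lambda_i)^2}{|\nabla f|^2+\sum_{j\ne i}f(\lambda_j)_+^2}.$$

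*Proof.* For simplex weights $w$, put $\rho=\lambda_i-\sum_jw_j\lambda_j$. Then $f(\lambda_i)\le\nabla f'\rho+\sum_jw_jf(\lambda_j)_+$. By Cauchy–Schwarz, each ratio is at most $|\rho|^2+\sum_jw_j^2=R_i(w)-1$.

At the optimal $w$, the first-order conditions give $w_j=f(\lambda_j)_+$ for $j\neq i$, where $f(x)=\nu+\rho'x$ and $\nu$ is a multiplier. For this $f$, both $f(\lambda_i)$ and the denominator equal $|\rho|^2+\sum_jw_j^2>0$. So equality holds. ∎

**Unconstrained risk.** By the strong law of large numbers, $s_{\min}/N$ has a positive limit and $\max_i|\lambda_i|^2/N\to0$. Hence $\max_ih_i\to0$ and $\sum_ih_i=d+1-\eta\to d+1$. Theorem 1 gives the first limit.

**Lower bound.** For any finite family $\mathcal F$ of admissible affine functions, Lemma A.2 and the strong law give
$$\liminf_N\sum_i(R_i^\Delta-1)\ge\int\max_{f\in\mathcal F}\frac{f(x)_+^2}{\int f_+^2\,d\mu}\,d\mu(x).$$
By continuity, the supremum defining $\Psi$ can be restricted to functions with rational coefficients. Monotone convergence then shows that the limit inferior is at least $\Phi(\mu)$. This proves the second limit when $\Phi(\mu)=\infty$.

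**Statement 2, necessity.** Suppose $\Phi(\mu)<\infty$. Every open half-space $\{f>0\}$ of positive measure satisfies $\int_{\{f>0\}}\Psi\,d\mu\ge1$. Since $\Psi$ is integrable, such half-spaces cannot have arbitrarily small measure. The support is therefore bounded. Let $\mathcal H$ be its convex hull.

Each exposed point of $\mathcal H$ belongs to the support and lies in open half-spaces whose intersections with $\mathcal H$ shrink to that point. So each exposed point is an atom. Any $n$ exposed points have disjoint such caps, which gives $\Phi(\mu)\ge n$. By Straszewicz's theorem, the exposed points of a compact convex set are dense in its extreme points (Rockafellar, 1970, Theorem 18.6). Thus $\mathcal H$ is a polytope with at most $\Phi(\mu)$ vertices, all of them atoms.

**Statement 2, sufficiency, and the upper bound.** Suppose $\mathcal H$ is a polytope whose vertices each have mass at least $p>0$. Scale each $f$ that is positive somewhere on $\mathcal H$ so that its maximum on $\mathcal H$ is one. The maximum is attained at a vertex, so $\int f_+^2\,d\mu\ge p$. Hence $\Psi\le1/p$ on $\mathcal H$, and $\Phi(\mu)<\infty$.

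On $\mathcal H$ we have $f_+^2=\int_0^11\{f>\sqrt t\}\,dt$. The Glivenko–Cantelli theorem for half-spaces therefore gives, uniformly in $f$ and $i$,
$$\sum_{j\ne i}f(\lambda_j)_+^2=(1+o(1))\,N\int f_+^2\,d\mu.$$
By Lemma A.2, $R_i^\Delta-1\le(1+o(1))\Psi(\lambda_i)/N$ uniformly in $i$. Summing and applying the strong law completes the proof of the second limit.

**Statement 1.** Let $v(x)\in\mathbb R^{d+1}$ consist of a one followed by $x$ standardized to have mean zero and identity covariance under $\mu$. Put $\Pi(x,y)=v(x)'v(y)$. Then
$$\int\Pi(x,y)\,d\mu(y)=1,\qquad\int\Pi(x,y)^2\,d\mu(y)=\Pi(x,x),\qquad\int\Pi(x,x)\,d\mu(x)=d+1.$$
Taking $f=\Pi(x,\cdot)$ gives $\Psi(x)\ge\Pi(x,x)$. The inequality is strict unless $\Pi(x,\cdot)\ge0$ almost everywhere.

So $\Phi(\mu)\ge d+1$, and equality forces $\Pi\ge0$ on all pairs of support points, by continuity. In that case the three identities give
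$$\int\!\!\int\Pi(x,y)\,|v(x)-v(y)|^2\,d\mu(x)\,d\mu(y)=0.$$
Distinct support points then have orthogonal nonzero vectors $v(x)\in\mathbb R^{d+1}$, so there are at most $d+1$ of them. A nonsingular covariance requires at least $d+1$.

Conversely, suppose $\mu$ is supported on $d+1$ points. Then $\Psi(x)\le1/\mu\{x\}$ at each of them, so $\Phi(\mu)\le d+1$. ∎
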